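\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{example}{Example}
\newtheorem{appxthm}{Theorem}[section]
\newtheorem{appxlem}[appxthm]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sign}{sign}

\title{Large-Margin Learning Costs About $1/\gamma^2$\\ Kernel Evaluations per Example}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many entries of a kernel Gram matrix must be evaluated in order to learn a
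large-margin classifier. The learner may use any number of labeled examples, sees the inputs only
through kernel values, and must return a kernel expansion whose classification error is at most the
best $\gamma$-margin error plus $\eps$. In the agnostic case the answer is $\gamma^{-4}\eps^{-2}$, up
to a power of $\log(1/\eps)$. This improves on the $\gamma^{-4}\eps^{-3}$ evaluations used by
Nystr\"om and black-box Johnson--Lindenstrauss embeddings. It is attained by a multilevel Gaussian
sketch, in which most examples are compared with only a few of the landmarks. In the separable case
the answer is $\gamma^{-4}\eps^{-1}$ up to a constant, so the kernel Perceptron is optimal. Up to a
factor $\log^2(1/\gamma)$, this last bound holds for predictors of any form, even when only one label
has to be predicted.
\end{abstract}

\section{Introduction}\label{sec:intro}
A kernel method reads its data through the entries $K(X_i,X_j)$ of a Gram matrix, and for kernels on
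strings, graphs or other structured inputs, evaluating these entries is often the main expense. The
statistical cost of learning with margin $\gamma$ is well understood: about $\gamma^{-2}\eps^{-1}$
examples give error $\eps$ on separable data, and about $\gamma^{-2}\eps^{-2}$ give excess error
$\eps$ in general \citep{FS99,BM02}. The question of how many \emph{kernel evaluations} learning
requires was raised by \citet{CMS15}. Their lower bounds, and those of \citet{FWY19}, concern the
solution of particular optimization problems, and leave the question open for the classification
error itself. Indeed, their hard kernels are essentially block diagonal with constant blocks, and on
such kernels the classifier $\sum_iY_iK(\cdot,X_i)$ is consistent and takes no evaluation to train.
This paper answers the question for large-margin classification.

\paragraph{Results Overview.}
Let $Q^*_{\rm sep}$ and $Q^*_{\rm agn}$ be the least numbers of evaluations needed to train a kernel
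expansion in the separable and the agnostic case (see Section~\ref{sec:prelim}). We show that, for
small $\gamma$ and $\eps$,
\begin{equation}\label{eq:summary}
\frac{c}{\gamma^4\eps}\le Q^*_{\rm sep}\le\frac{2}{\gamma^4\eps},
\qquad\qquad
\frac{c}{\gamma^4\eps^2}\le Q^*_{\rm agn}\le\frac{C\log^6(2/\eps)}{\gamma^4\eps^2}.
\end{equation}
In both cases the cost is about $\gamma^{-2}$ times the sample complexity. The upper bound on
$Q^*_{\rm sep}$ is the classical guarantee of the kernel Perceptron. To our knowledge the other three
bounds are new.

{\it Fewer evaluations.} The best agnostic bound that we know of comes from embedding the data and
then learning. By the argument of \citet{BBV06}, projecting on the span of $O(\gamma^{-2}\eps^{-1})$
random landmarks preserves the margin outside a set of mass $\eps$. Embedding
$n\approx\gamma^{-2}\eps^{-2}$ examples then takes $\gamma^{-4}\eps^{-3}\approx n^{3/2}/\gamma$
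evaluations, which is the familiar $n\sqrt n$ of Nystr\"om methods \citep{WS01,RCR15}. Neither the
number of examples nor the number of random landmarks can be lowered (for the latter, see
Section~\ref{sec:relations}). Theorem~\ref{thm:upper} nevertheless brings the cost down to
$n/\gamma^2$, up to logarithms, with a set of entries that is chosen before any data are seen.

{\it Lower bounds.} Theorem~\ref{thm:lower} gives both lower bounds in \eqref{eq:summary}. It allows
adaptive queries, any number of labeled examples, and expansions of any length and norm. It also
covers predictors of any other form, unless each prediction costs as many evaluations as the sample
complexity. For separable data, Theorem~\ref{thm:single} removes this exception at the price of a
factor $\log^2(1/\gamma)$. Thus predicting one label is nearly as expensive as learning the whole
classifier.

\paragraph{Further Related Work.}
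\citet{CMS15} bound the suboptimality of convex empirical objectives, including the hinge objective,
under a budget of evaluations. \citet{FWY19} give nearly tight bounds for approximating the solutions
of kernel ridge regression and kernel $k$-means. As in these two works, our lower bounds use the fact
that finding two points in the same one of $A$ hidden blocks takes about $A$ queries. The new
ingredient is a masking construction that makes a label useless until such a pair is found.
\citet{CSS12} compare the costs of kernel SVM solvers, the best of which is $\gamma^{-4}\eps^{-1}$ on
separable data. Lower bounds in other models are due to \citet{CHW12}, for coordinate queries, and to
\citet{BIS17}, for high-accuracy optimization under a complexity assumption. Our algorithm uses the
telescoping idea of multilevel Monte Carlo \citep{Hei01,Gil08}. Random projection followed by rounding
is an established way to discretize a margin class; see \citet{GKL20}.

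\subsection*{Paper Outline}
Section~\ref{sec:prelim} defines the query model. Section~\ref{sec:intuition} motivates and describes
the algorithm. Section~\ref{sec:results} contains the upper and lower bounds, and
Section~\ref{sec:relations} applies them to two standard methods. The remaining proofs and the known
results that we use are in the appendix.

\section{Preliminaries}\label{sec:prelim}
Let $K$ be a measurable positive semidefinite kernel on a space $\cX$, with $K(x,x)\le1$ and with a
separable reproducing kernel Hilbert space (RKHS) $\cH$. Let $\rho$ be a distribution on
$\cX\times\{\pm1\}$. With $(X,Y)\sim\rho$ and $\sign(0)=1$, put
\[
\err(f)\doteq\PP(\sign f(X)\ne Y),\qquad \err_\gamma(f)\doteq\PP(Yf(X)<\gamma).
\]
Throughout, $\gamma,\eps\in(0,1]$, the letters $c,C$ denote positive universal constants, and $\log$
is the natural logarithm.

A \textbf{learner} is a randomized procedure with two stages. In \emph{training}, it fixes a number
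$N$ and receives the labels of i.i.d.\ examples $(X_i,Y_i)_{i=1}^N$ from $\rho$. It then requests, one
after another, at most $Q$ values $K(X_i,X_j)$. In \emph{prediction}, a fresh example $(X_0,Y_0)$ is
drawn. The learner requests at most $q$ further values $K(X_i,X_j)$ with $0\le i,j\le N$, and guesses
$Y_0$. It has no other access to the inputs, and it keeps to its budgets on every kernel and every
sample. A learner is \textbf{proper} if training ends with a vector $\alpha\in\R^N$ and the guess is
$\sign\sum_i\alpha_iK(X_0,X_i)$. This is the form of access and of output in \citet{CMS15}.

For a noise level $\eta\in[0,1]$, we call it a \textbf{$(\gamma,\eps,\eta)$-learner} if, for all $K$,
$\rho$ and $w\in\cH$ with $\|w\|_\cH\le1$ and $\err_\gamma(w)\le\eta$, its guess is wrong with
probability at most $\err_\gamma(w)+\eps$. The probability is over all the examples and the learner's
randomness. The quantities $Q^*_{\rm sep}$ and $Q^*_{\rm agn}$ are the least training budgets $Q$ of
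proper learners with $\eta=0$ and $\eta=1$, respectively.

\section{Intuition on Multilevel Sketching}\label{sec:intuition}
We first explain informally where the saving comes from. Projecting a unit vector $w$ on the span of
$m$ random landmarks changes $w(X)$ by about $1/m$ in mean square. So with
$m_\ell\approx2^\ell\gamma^{-2}$ landmarks, the change is comparable to $\gamma$ only on a set of mass
$2^{-\ell}$. Write the loss at the finest level, where $2^{-\ell}\approx\eps$, as a sum of differences
between consecutive levels. If the $\ell$-th difference vanishes outside a set of mass $2^{-\ell}$,
then $n_\ell\approx2^{-\ell}\gamma^{-2}\eps^{-2}$ examples estimate it to accuracy $\eps$,
simultaneously for $\exp(\gamma^{-2})$ candidate classifiers. Each level then costs
$n_\ell m_\ell\approx\gamma^{-4}\eps^{-2}$ evaluations.

Three things are needed to make this work. A Gaussian sketch supplies the finite list of candidates.
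Small increments are discarded, since they could flip the loss of many borderline examples; the margin
absorbs the resulting error. Finally, a variance penalty rules out candidates whose differences are not
rare. We now define the learner. Let
\[
L\doteq\lceil\log_2(6/\eps)\rceil,\qquad \delta\doteq\frac{\gamma}{2L+4},\qquad
M\doteq\lceil9/\delta^2\rceil,\qquad k\doteq13(L+1)M .
\]

{\it Landmarks.} Set aside $2^{L+1}M$ inputs $U_1,U_2,\dots$, and let $\Pi_m$ be the orthogonal
projection on the span of $K(\cdot,U_1),\dots,K(\cdot,U_m)$. For $0\le\ell\le L$, draw $m_\ell$
uniformly from the integers in $[2^\ell M,2^{\ell+1}M)$, independently of the data. Put
$P_\ell\doteq\Pi_{m_\ell}$ and $P_{-1}\doteq0$. Evaluate the Gram matrix $\bm K$ of
$U_1,\dots,U_{m_L}$.

{\it Sketch.} Draw $Z\in\R^{k\times m_L}$ with independent standard normal entries, and let
\[
v_j\doteq\sum_{i=1}^{m_L}\big(Z(\bm K^\dagger)^{1/2}\big)_{ji}\,K(\cdot,U_i),\qquad
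f_s\doteq\sqrt{\frac\pi2}\;\frac1k\sum_{j=1}^ks_jv_j\quad\text{for } s\in\{\pm1\}^k .
\]
We regard the rows of the sketch as Gaussian directions in $\cH$, as \citet{KS20} do for the sketch
$Z\bm K$. With the whitening used here, which is that of \citet{BBV06}, the $v_j$ are independent
standard Gaussian vectors in the range of $P_L$, conditionally on the landmarks and the $m_\ell$.

{\it Losses.} Define the increments $r_{s,\ell}\doteq(P_\ell-P_{\ell-1})f_s$, which sum to $f_s$, and
\[
g_{s,\ell}(x)\doteq\sum_{j=0}^{\ell}r_{s,j}(x)\,\ind{|r_{s,j}(x)|>\delta},\qquad
\Lambda_{s,\ell}(x,y)\doteq\ind{y\,g_{s,\ell}(x)<\gamma/2}.
\]
Put $D_{s,\ell}\doteq\Lambda_{s,\ell}-\Lambda_{s,\ell-1}$, with $\Lambda_{s,-1}\doteq0$. For
$j\le\ell$, the function $r_{s,j}$ is an expansion on the first $m_\ell$ landmarks, and its
coefficients can be computed from $\bm K$ and $Z$. Hence $m_\ell$ evaluations give $D_{s,\ell}(x,y)$
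for all $s$ at once.

{\it Selection.} For each $\ell$ take a fresh batch $\mathcal B_\ell$ of
$n_\ell\doteq2^{2L+1-\ell}k$ examples, and let $\lambda_\ell\doteq2^{\ell-L-1}$. Return $f_{\hat s}$,
where $\hat s$ minimizes
\begin{equation}\label{eq:Rhat}
\hat R(s)\doteq\sum_{\ell=0}^L\frac1{n_\ell}\sum_{(x,y)\in\mathcal B_\ell}
\Big(D_{s,\ell}(x,y)+\lambda_\ell D_{s,\ell}(x,y)^2\Big).
\end{equation}

\section{Main Results}\label{sec:results}
We begin with the upper bound. Proposition~\ref{pro:approx}, proved in Section~\ref{app:approx}, shows
that some candidate is close to the comparator and rarely has a large increment.

\begin{pro}\label{pro:approx}
Let $\|w\|_\cH\le1$. There is a random $s^*\in\{\pm1\}^k$, determined by the landmarks, the $m_\ell$,
the sketch and auxiliary independent randomness, such that for a fresh input $X$,
\[
\PP\big(|f_{s^*}(X)-w(X)|>\delta\big)\le2\cdot2^{-L}
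\qquad\text{and}\qquad
\sum_{\ell=1}^L2^\ell\,\PP\big(|r_{s^*,\ell}(X)|>\delta\big)\le5 .
\]
\end{pro}

\begin{thm}[Agnostic upper bound]\label{thm:upper}
The learner of Section~\ref{sec:intuition} is a proper $(\gamma,\eps,1)$-learner with
\[
Q\le\frac{C\log^6(2/\eps)}{\gamma^4\eps^2},\qquad
q\le\frac{C\log^2(2/\eps)}{\gamma^2\eps},\qquad
N\le\frac{C\log^3(2/\eps)}{\gamma^2\eps^2}.
\]
The pairs that it evaluates depend neither on the labels nor on the kernel values.
\end{thm}

\noindent{\bf Remark.} (Running time) The theorem counts kernel evaluations. Minimizing
\eqref{eq:Rhat} by enumeration takes time exponential in $k=O(\gamma^{-2}\log^3(2/\eps))$. Under the
exponential time hypothesis, proper agnostic learning needs time exponential in $\gamma^{-2+o(1)}$ even
for the linear kernel \citep{DKM19}.

\begin{proof}
Training uses at most
\[
m_L^2+\sum_{\ell=0}^Ln_\ell m_\ell\le4^{L+1}\big(M^2+(L+1)kM\big)
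\]
evaluations. The output has $m_L<2^{L+1}M$ terms, and $N\le2^{L+1}M+4^{L+1}k$. Since
$2^L\le12/\eps$, $M\le CL^2\gamma^{-2}$ and $k\le CL^3\gamma^{-2}$, the three bounds follow.

Let $R(s)\doteq\int\Lambda_{s,L}\,d\rho=\sum_\ell\int D_{s,\ell}\,d\rho$. The discarded increments add
up to at most $(L+1)\delta$, so $|g_{s,L}-f_s|\le\gamma/2-\delta$ everywhere. Therefore, for all $s$,
\begin{equation}\label{eq:sandwich}
\err(f_s)\le R(s)\le\err_{\gamma-\delta}(f_s).
\end{equation}

Condition on the landmarks, the $m_\ell$ and the sketch. We use the inequality $e^{-u-u^2}\le1-u$ for
$|u|\le1/2$, as in \citet{CMS07}. Since $|\lambda_\ell D_{s,\ell}|\le1/2$, it gives
\[
\int\exp\big(-\lambda_\ell D_{s,\ell}-\lambda_\ell^2D_{s,\ell}^2\big)\,d\rho
\le\exp\Big(-\lambda_\ell\int D_{s,\ell}\,d\rho\Big).
\]
We multiply these bounds over all examples in all batches. The product $n_\ell\lambda_\ell=2^Lk$ is
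the same at each level, so $\E\exp\big(2^Lk\,(R(s)-\hat R(s))\big)\le1$ for every $s$. Summing over the
$2^k$ sign vectors and applying Jensen's inequality, we obtain
\begin{equation}\label{eq:dev}
\E\max_s\big(R(s)-\hat R(s)\big)\le\frac{k\log2}{2^Lk}\le2^{-L}.
\end{equation}

Now remove the conditioning, fix $w$ in the unit ball, and take $s^*$ from
Proposition~\ref{pro:approx}. By \eqref{eq:sandwich}, $\E R(s^*)\le\err_\gamma(w)+2\cdot2^{-L}$. We
have $D_{s,0}^2\le1$, and $D_{s,\ell}^2\le\ind{|r_{s,\ell}|>\delta}$ for $\ell\ge1$. As $s^*$ does not
depend on the batches,
\[
\E\hat R(s^*)=\E R(s^*)+\sum_{\ell=0}^L\lambda_\ell\,\E D_{s^*,\ell}(X,Y)^2
\le\E R(s^*)+2^{-L-1}(1+5)\le\err_\gamma(w)+5\cdot2^{-L}.
\]
Finally, by \eqref{eq:sandwich}, \eqref{eq:dev} and $\hat R(\hat s)\le\hat R(s^*)$,
\[
\E\err(f_{\hat s})\le\E\hat R(s^*)+2^{-L}\le\err_\gamma(w)+6\cdot2^{-L}\le\err_\gamma(w)+\eps.\qedhere
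\]
\end{proof}

All the lower bounds use one family of problems. Fix a finite set $\cZ$ of unit vectors in $\R^d$, an
integer $A\ge1$, a number $B>0$ and a function $\psi$ with values in $[0,1]$. An input is a triple
$x=(z,a,\tau)$, made of a \emph{direction} $z\in\cZ$, an \emph{address} $a\in[A]$ and a \emph{type}
$\tau\in\{-1,0,1\}$. The kernel is
\[
K(x,x')\doteq\tfrac12\ip{z,z'}+\tfrac12\ind{a=a',\ \tau=\tau'}.
\]
For $\theta\in\R^d$, an example from $\rho_\theta$ is generated as follows. Draw $z\in\cZ$, $a\in[A]$,
$Y\in\{\pm1\}$ and $\xi\in[0,1]$ uniformly and independently, and set
\[
\tau=0\ \text{ if }\ \xi<\psi(Y\ip{\theta,z}),\qquad\tau=Y\ \text{ otherwise.}
\]
The feature map $x\mapsto(z,e_{a,\tau})/\sqrt2$ shows that
\begin{equation}\label{eq:w}
w_\theta(x)\doteq\ip{\theta,z}+B\tau\qquad\text{satisfies}\qquad
\|w_\theta\|_\cH^2\le2\|\theta\|^2+4AB^2 .
\end{equation}
Inputs of type $0$ have to be classified using $\theta$. The other inputs mask them: directions and
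labels together carry no information on $\theta$, and a type affects a kernel value only when two
addresses agree.

Let $\theta$ be random. Consider a run in which the learner is trained on $\rho_\theta$, and its
prediction stage is then applied separately to zero or more \emph{probes}. A probe is an input
$(z,a,0)$ with a fresh uniform address and with a fixed or independently drawn direction. Say that an
example or probe is \emph{opened} when it first takes part in an evaluation with another example or
probe of the same address. Let $\omega$ list all directions, addresses and labels, together with the
learner's random seed. Then $\omega$ is independent of $\theta$. Since $K(x,x)=1$, each answer is
determined by $\omega$ and the types of the examples opened up to and including that evaluation. In
particular:
\begin{equation}\label{eq:record}
\begin{minipage}{0.84\textwidth}\itshape
the next example to be opened, if there is one, is determined by $\omega$ and the types of those
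opened before it, and the whole run is determined by $\omega$ and the types of all opened examples.
\end{minipage}
\end{equation}
The next proposition is proved in Section~\ref{app:open}.

\begin{pro}\label{pro:open}
In a run with at most $T$ evaluations, the expected number of opened examples is at most $4T/A$.
\end{pro}

\begin{thm}[Lower bound at every noise level]\label{thm:lower}
Let $\gamma\le1/50$, $\eps\le1/16$ and $\eta\in[0,1]$. Every $(\gamma,\eps,\eta)$-learner satisfies
\[
Q+\frac q{\gamma^2}\ge c\,\frac{\eta+\eps}{\gamma^4\eps^2}.
\]
If the learner is proper, the same lower bound holds for $Q$ alone.
\end{thm}

\begin{proof}
Let $d=A=\lfloor1/(18\gamma^2)\rfloor\ge138$, $\cZ=\{e_1,\dots,e_d\}$ and $B=2$, and draw $\theta$
uniformly from $\{\pm1\}^d$. Put
\[
p\doteq\eta/2+8\eps\le1,\qquad\Delta\doteq8\eps/p\le1,\qquad\psi(\pm1)\doteq p(1\pm\Delta)/2,
\]
so that
\begin{equation}\label{eq:type0}
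\rho_\theta(\tau=0,\ Y=y\mid z=e_u,\ a)=\frac p4\,(1+\Delta y\theta_u).
\end{equation}
By \eqref{eq:w}, $\|\gamma w_\theta\|_\cH\le1$. We have $Yw_\theta(X)\ge1$ unless $\tau=0$ and
$Y\ne\ip{\theta,z}$. Thus $\err_\gamma(\gamma w_\theta)=p(1-\Delta)/4=\eta/8$, and the learner's
guarantee applies.

We define $\hat\theta\in\{\pm1\}^d$ as follows. For the first claim, run the prediction stage on $d$
probes with directions $e_1,\dots,e_d$, let $\hat\theta_u$ be the $u$-th guess, and put $T=Q+dq$. For
the second claim, use no probes and put $T=Q$. Draw one fresh uniform address $a$, and let
$\hat\theta_u$ be the sign of the returned expansion at $(e_u,a,0)$. In both cases, given $\theta$, the
variable $\hat\theta_u$ has the law of the guess on a test input of direction $e_u$ and type $0$.
Counting only the mistakes on type $0$, we get from \eqref{eq:type0}
\[
\frac p4\Big(1-\frac\Delta d\,\E\ip{\theta,\hat\theta}\Big)\le\frac p4(1-\Delta)+\eps .
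\]
As $p\Delta=8\eps$, this says that $\E\ip{\theta,\hat\theta}\ge d/2$. For each fixed $h\in\{\pm1\}^d$
we have $\E e^{\ip{\theta,h}/2}\le e^{d/8}$. Theorem~\ref{thm:dv} therefore bounds the mutual
information from below:
\begin{equation}\label{eq:need}
I(\theta;\hat\theta)\ge d/4-d/8=d/8 .
\end{equation}

Let $W$ consist of $\omega$ and the sequence of types of the opened examples. Given $\theta$, $\omega$
and the earlier types, the next opened example is fixed by \eqref{eq:record}, and its variable $\xi$ is
still uniform. So its type is $0$ with probability $p(1\pm\Delta)/2$, and equals its label otherwise.
We compare this with the law $\nu$ of $W$ when $\psi\equiv p/2$, which does not involve $\theta$. Each
opening contributes a Kullback--Leibler divergence no larger than the corresponding
$\chi^2$-divergence,
\[
\frac{(p\Delta/2)^2}{(p/2)(1-p/2)}\le p\Delta^2 .
\]
The chain rule and Proposition~\ref{pro:open} give
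\begin{equation}\label{eq:get}
I(\theta;W)\le\E\,\mathrm{KL}\big(\mathrm{Law}(W\mid\theta)\,\|\,\nu\big)\le4p\Delta^2T/d .
\end{equation}

In the first case $\hat\theta$ is a function of $W$. In the second case $\alpha$ is a function of $W$,
and the value of the expansion at $(e_u,a,0)$ is $F(u)+G$, where
\[
F(u)=\tfrac12\sum_i\alpha_i\ip{z_i,e_u},\qquad G=\tfrac12\sum_i\alpha_i\ind{a_i=a,\ \tau_i=0}.
\]
The function $F$ is determined by $W$. The number $G$ may depend on unopened types, but it does not
depend on $u$. So, given $W$, the vector $\hat\theta$ is one of at most $d+1$ thresholdings of $F$. In
both cases,
\[
I(\theta;\hat\theta)\le I(\theta;W)+\log(d+1)\le I(\theta;W)+d/16 .
\]
Together with \eqref{eq:need} and \eqref{eq:get}, this yields
\[
T\ge\frac{d^2}{64\,p\Delta^2}=\frac{d^2p}{4096\,\eps^2}.
\]
Both claims follow, since $p\ge(\eta+\eps)/2$ and $1/(36\gamma^2)\le d\le1/\gamma^2$.
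\end{proof}

Theorem~\ref{thm:lower} leaves room for a learner that postpones its work until it meets the test
input, and then learns only the one coordinate of $\theta$ that it needs. On separable data this can be
prevented. We replace the coordinate vectors by many nearly orthogonal directions, none of which is
close to the span of a few others. The proof is in Section~\ref{app:single}.

\begin{thm}[Lower bound for a single prediction]\label{thm:single}
There is $c>0$ such that, for $\gamma,\eps\le c$, every $(\gamma,\eps,0)$-learner satisfies
\[
Q+q\ge\frac{c}{\gamma^4\,\eps\,\log^2(1/\gamma)}.
\]
\end{thm}

\section{Relations to the Nystr\"om Method and the Perceptron}\label{sec:relations}

\subsection{Embedding at a Single Level}
One might hope to match Theorem~\ref{thm:upper} by running the Nystr\"om method with fewer random
landmarks. This fails even on separable data.

\begin{example}[Many landmarks are needed]
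Let $D\ge4d$, let $X$ be uniform on $[D]$, and let $Y=-1$ exactly when $X\le d$. For the kernel
$K(x,x')=\frac12(1+\ind{x=x'})$, the data are separable with margin $(2+8d)^{-1/2}$. Every expansion on
at most $D/4$ i.i.d.\ landmarks has expected error at least $3d/(4D)$.
\end{example}

To see this, use the feature map $(e_0+e_x)/\sqrt2$, for which the vector
$\sqrt2\,(e_0-2\sum_{x\le d}e_x)$ reproduces the labels. An expansion is constant on the inputs that
are not landmarks. Among these, the positive ones have mass at least $1/2$. The negative ones have mass
at most $1/4$, and at least $3d/(4D)$ in expectation. This proves the claim. Taking
$d\asymp\gamma^{-2}$ and $D\asymp d/\eps$ shows that $\Omega(\gamma^{-2}\eps^{-1})$ random landmarks
are needed. Our learner keeps that many, but it compares all of them with only an $O(\eps)$ fraction of
its examples.

\subsection{Optimality of the Perceptron}
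For completeness we recall the upper bound on $Q^*_{\rm sep}$; see \citet{FS99}.

\begin{example}[Separable data]
Run the kernel Perceptron once over $N=\lceil\gamma^{-2}\eps^{-1}\rceil$ examples, allowing at most
$\gamma^{-2}$ updates. Return the expansion held just before a uniformly chosen step. This is a proper
$(\gamma,\eps,0)$-learner with $Q\le2\gamma^{-4}\eps^{-1}$ and $q\le\gamma^{-2}$.
\end{example}

Indeed, each step takes at most $\gamma^{-2}$ evaluations. By Theorem~\ref{thm:novikoff}, the limit on
updates has no effect on separable data. The expected error of the expansion held before step $i$ is at
most the probability of an update at step $i$, and these probabilities sum to at most
$\gamma^{-2}\le\eps N$. With Theorems~\ref{thm:upper} and~\ref{thm:lower}, this proves
\eqref{eq:summary}.

\paragraph{Remaining gaps.}
We do not know whether the logarithms in Theorems~\ref{thm:upper} and~\ref{thm:single} can be removed.
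For noise levels $\eps\ll\eta\ll1$, we have no upper bound that matches Theorem~\ref{thm:lower}. Our
bounds also do not exclude an improper agnostic learner that trains more cheaply by spending
$\Omega(\gamma^{-2}\eps^{-2})$ evaluations on every prediction.

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{pro:approx}}\label{app:approx}
Let $b_\ell\doteq\PP(|(w-P_\ell w)(X)|>\delta/3)$. By Markov's inequality and the choice of $m_\ell$,
\[
b_\ell\le\frac9{\delta^2}\cdot\frac1{2^\ell M}\sum_{2^\ell M\le m<2^{\ell+1}M}
\E\big[(w-\Pi_mw)(X)^2\big].
\]
The ranges of summation are disjoint and $M\ge9/\delta^2$. So Lemma~\ref{lem:landmarks} gives
$\sum_{\ell=0}^L2^\ell b_\ell\le1$.

Condition on the landmarks, the $m_\ell$ and $X$, and take $s^*$ from Lemma~\ref{lem:onebit} with
$P=P_L$. Its definition does not involve $X$. For every $h$ with $\|h\|_\cH\le1$ that is fixed by this
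conditioning,
\begin{equation}\label{eq:sketch}
\PP\big(|\ip{f_{s^*}-P_Lw,h}_\cH|>\delta/3\big)\le2e^{-k\delta^2/(36\pi)}\le2e^{-(L+1)}\le2^{-L}.
\end{equation}
The choice $h=K(\cdot,X)$ gives $\PP(|f_{s^*}(X)-w(X)|>\delta)\le2^{-L}+b_L\le2\cdot2^{-L}$.

For $\ell\ge1$, choose $h=(P_\ell-P_{\ell-1})K(\cdot,X)$. The projections are nested, so
$\|h\|_\cH\le1$ and
\[
\ip{f_{s^*},h}_\cH=r_{s^*,\ell}(X),\qquad
\ip{P_Lw,h}_\cH=(w-P_{\ell-1}w)(X)-(w-P_\ell w)(X).
\]
By \eqref{eq:sketch}, $\PP(|r_{s^*,\ell}(X)|>\delta)\le2^{-L}+b_\ell+b_{\ell-1}$. Multiplying by
$2^\ell$ and summing over $1\le\ell\le L$ gives at most $2+1+2=5$. \qed

\subsection{Proof of Proposition~\ref{pro:open}}\label{app:open}
Fix an example $i$, and let $T_i$ be the number of evaluations that involve it. Condition on all the
underlying randomness except its address $a_i$. Types do not depend on addresses, so they are now
fixed, and $a_i$ is uniform on $[A]$. Consider the auxiliary run in which $a_i$ is replaced by a symbol
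outside $[A]$. Let $a^{(1)},\dots,a^{(J)}$ be the distinct addresses of the other points with which $i$
is compared in that run, in order of first appearance. Then $J\le A$.

The true run agrees with the auxiliary one until $i$ is opened. Hence $i$ is opened exactly when
$a_i\in\{a^{(1)},\dots,a^{(J)}\}$, which has probability $J/A$. Also, the first comparison with
$a^{(j)}$ takes place in the true run whenever $a_i\notin\{a^{(1)},\dots,a^{(j-1)}\}$. So the
conditional expectation of $T_i$ is at least
\[
\sum_{j=1}^J\Big(1-\frac{j-1}A\Big)\ge\frac J2 .
\]
It follows that $\PP(i\text{ is opened})\le2\,\E T_i/A$. We sum over $i$ and use $\sum_iT_i\le2T$. \qed

\subsection{Proof of Theorem~\ref{thm:single}}\label{app:single}
Let $d=\lfloor1/(8\gamma^2)\rfloor$. By taking $c$ small, we may assume that $d$ exceeds any given
constant. Take $\cZ$ and $r$ from Theorem~\ref{thm:rip}, and set
\[
B\doteq1+3\sqrt{\log d},\qquad A\doteq\lfloor d/B^2\rfloor,\qquad
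\beta\doteq\PP\big(\cN(0,1)\ge3\sqrt2\big),\qquad p\doteq16\eps/\beta .
\]
For small $c$ we have $p\le1$. Let $\psi(t)\doteq p\,\ind{t\ge1}$ and $\theta\sim\cN(0,I_d)$. Run the
learner with one probe, whose direction $z_0$ is uniform on $\cZ$. Let $\hat y$ be its guess, and put
$T=Q+q$ and $t_0=\ip{\theta,z_0}$.

Call $\theta$ \emph{good} if $\|\theta\|^2\le2d$ and $|\ip{\theta,z}|\le B-1$ for all $z\in\cZ$. By
Chebyshev's inequality and a union bound, this fails with probability at most
$2/d+2d^3d^{-9/2}\le\beta/4$. For good $\theta$, \eqref{eq:w} gives
$\|w_\theta\|_\cH^2\le8d\le\gamma^{-2}$. Moreover $Yw_\theta(X)\ge1$ almost surely. If $\tau=0$ this
follows from the choice of $\psi$, and if $\tau=Y$ it follows from
$Yw_\theta(X)\ge B-|\ip{\theta,z}|$. So for good $\theta$ the learner errs with probability at most
$\eps$.

Given its direction $z$ and its address, a test example has type $0$ and label $y$ with probability
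$\frac p2\ind{y\ip{\theta,z}\ge1}$. Hence the probability of error given $\theta$ is at least
$\frac p2\PP(\hat y\,t_0\le-1\mid\theta)$, and so
\begin{equation}\label{eq:small}
\PP(\hat y\,t_0\le-1)\le\frac{2\eps}p+\frac\beta4=\frac{3\beta}8 .
\end{equation}
Suppose that $T\le rA/(32p)$. We will contradict \eqref{eq:small}.

Call example $i$ \emph{active} if $\xi_i<p$, and let $S$ be the set of active examples that are opened.
The run up to the opening of $i$ does not depend on $\xi_i$, so the event that $i$ is opened is
independent of $\xi_i$. Proposition~\ref{pro:open} then gives $\E|S|\le4pT/A\le r/8$, and so
$\PP(|S|>r)\le1/8$.

Similarly, until example $i$ first takes part in an evaluation, the run depends on it only through
$Y_i$. The event that it ever takes part is thus determined by variables other than $(z_i,\xi_i)$, and
this pair is independent of all those variables, including $z_0$. At most $2T$ examples take part, so
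\[
\PP(z_i=z_0\text{ for some }i\in S)\le\frac{2Tp}{d^3}\le\frac{rA}{16d^3}\le\frac18 .
\]
Let $\Gamma$ be the orthogonal projection on the span of $\{z_i:i\in S\}$, and put
$\sigma^2\doteq\|z_0-\Gamma z_0\|^2$. Outside the two events just bounded, $z_0-\Gamma z_0$ is a
combination of at most $r+1$ distinct vectors of $\cZ$ in which $z_0$ has coefficient $1$. By
Theorem~\ref{thm:rip}, $\PP(\sigma^2\ge1/2)\ge3/4$.

Now condition on $\omega$ and on all the $\xi_i$, which together are independent of $\theta$. An
inactive example has type $Y_i$, and the type of an active one is determined by $\ip{\theta,z_i}$. By
\eqref{eq:record}, the run can be simulated by measuring $\ip{\theta,z_i}$ for $i\in S$, one at a time.
Each choice of $i$, and the decision to stop, depends only on the earlier results. By induction on the
number of measurements, the conditional law of $\theta$ given all the results is
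$\cN(\Gamma\theta,I_d-\Gamma)$. Under this conditioning $\hat y$ is fixed and
$t_0\sim\cN(\mu,\sigma^2)$, where $\mu\doteq\ip{\Gamma\theta,z_0}$.

As $\mu$ is a conditional expectation of $t_0$, we have $\E\mu^2\le\E t_0^2=1$, and so
$\PP(|\mu|>2)\le1/4$. With probability at least $1/2$, then, both $|\mu|\le2$ and $\sigma^2\ge1/2$. On
this event, the conditional probability of $\hat y\,t_0\le-1$ is at least $\beta$. Hence
$\PP(\hat y\,t_0\le-1)\ge\beta/2$, which contradicts \eqref{eq:small}.

We conclude that $T>rA/(32p)$. Both $r$ and $A$ are of order $d/\log d$, and $p$ is of order $\eps$, so
the theorem follows. \qed

\section{Supplementary Results}
The first lemma is a mean-square form of the projection argument of \citet{BBV06}. The second uses the
identity behind one-bit sensing; see \citet{PV13}.

\begin{appxlem}\label{lem:landmarks}
Let $X,U_1,U_2,\dots$ be i.i.d.\ inputs and let $w\in\cH$. Then
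\[
\sum_{m\ge1}\E\big[(w-\Pi_mw)(X)^2\big]\le\|w\|_\cH^2 .
\]
\end{appxlem}
\begin{proof}
The $m$-th term is unchanged if $X$ is replaced by $U_{m+1}$. The function $K(\cdot,U_{m+1})$ lies in
the range of $\Pi_{m+1}$ and has norm at most $1$. Therefore
\[
|(w-\Pi_mw)(U_{m+1})|=|\ip{\Pi_{m+1}w-\Pi_mw,K(\cdot,U_{m+1})}_\cH|\le\|\Pi_{m+1}w-\Pi_mw\|_\cH .
\]
The vectors on the right are projections of $w$ on mutually orthogonal subspaces, so their squared
norms sum to at most $\|w\|_\cH^2$.
\end{proof}

\begin{appxlem}\label{lem:onebit}
Let $P$ be an orthogonal projection of finite rank in $\cH$, and let $v_1,\dots,v_k$ be independent
standard Gaussian vectors in its range. Let $\zeta_1,\dots,\zeta_k$ be further independent standard
normal variables. For $\|w\|_\cH\le1$, put
\[
s_j^*\doteq\sign\Big(\ip{w,v_j}_\cH+\sqrt{1-\|Pw\|_\cH^2}\;\zeta_j\Big).
\]
Then, for every $h$ with $\|h\|_\cH\le1$ and every $u>0$,
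\[
\PP\big(|\ip{f_{s^*}-Pw,h}_\cH|>u\big)\le2e^{-ku^2/(4\pi)} .
\]
\end{appxlem}
\begin{proof}
The argument of the sign is a standard normal variable. It is jointly Gaussian with
$\ip{v_j,h}_\cH$, and their covariance is $\ip{Pw,h}_\cH$. So the i.i.d.\ variables
$V_j\doteq s_j^*\ip{v_j,h}_\cH$ have mean $\sqrt{2/\pi}\,\ip{Pw,h}_\cH$. Also, $|V_j|$ is the absolute
value of a centered Gaussian of variance at most $1$. By Jensen's inequality, symmetry and the
convexity of $\cosh$, for all real $\lambda$ and an independent copy $V'$ of $V_1$,
\[
\E e^{\lambda(V_1-\E V_1)}\le\E\cosh(\lambda(V_1-V'))\le\E\cosh(2\lambda V_1)\le e^{2\lambda^2}.
\]
The Chernoff bound gives $\PP(|\frac1k\sum_jV_j-\E V_1|>t)\le2e^{-kt^2/8}$. Take $t=\sqrt{2/\pi}\,u$.
\end{proof}

\section{Known Technical Tools}
The first statement follows from the restricted isometry property of a $d\times d^3$ matrix with
independent uniform entries $\pm1/\sqrt d$.

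\begin{appxthm}[\citealp{BDDW08}]\label{thm:rip}
There is $c_0\in(0,1)$ such that the following holds for all large $d$, with
$r=\lfloor c_0d/\log d\rfloor$. There is a set $\cZ$ of $d^3$ unit vectors in $\R^d$ such that
$\|\sum_{z\in\cZ}u_zz\|^2\ge\frac12\sum_{z\in\cZ}u_z^2$ whenever at most $r+1$ of the real numbers $u_z$
are nonzero.
\end{appxthm}

\begin{appxthm}[Donsker--Varadhan inequality; see \citealp{XR17} for this use]\label{thm:dv}
Let $(U,V)$ be a pair of random variables, and let $U'$ be a copy of $U$ that is independent of $V$.
For every bounded measurable $g$,
\[
\E g(U,V)\le I(U;V)+\log\E e^{g(U',V)} .
\]
\end{appxthm}

\begin{appxthm}[\citealp{Nov62}]\label{thm:novikoff}
Suppose that $K(x_i,x_i)\le1$ and $y_iw(x_i)\ge\gamma$ for all $i$, where $\|w\|_\cH\le1$. The
Perceptron, which starts from $f=0$ and adds $y_iK(\cdot,x_i)$ to $f$ whenever $y_if(x_i)\le0$, makes
at most $\gamma^{-2}$ updates.
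\end{appxthm}

\end{document}
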